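\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title[Non-closed linear images of convex cones]{How few linear images of a convex cone\\ can fail to be closed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

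\begin{document}

\begin{abstract}
Let $K\subset\R^n$ be a non-polyhedral pointed closed convex cone with nonempty interior, and let $2\le m<n$. The linear mappings into $\R^m$ that do not stably preserve the closedness of $K$ are known to form a $\sigma$-porous set. We determine how small this set can be: its possible Hausdorff codimensions are exactly the real numbers from $1$ to $2n-m-2$. If $K$ is semi-algebraic, or definable in an o-minimal structure, then the codimension is one at every point, and we describe the set exactly through the dimensions of the exposed faces of $K$ and of its dual.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the linear mappings that send a given closed convex cone to a set which is not closed. These mappings are responsible for the failure of the Farkas lemma in conic programming. Criteria that decide whether one given mapping is of this kind can be found in \cite{Liu2018,Pataki2007}.

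For a closed convex set $X\subset\R^n$, consider the \emph{exceptional set}
\[
\cE_m(X):=L(\R^n,\R^m)\setminus\inte\{T\in L(\R^n,\R^m): T(X)\text{ is closed}\}.
\]
Borwein and Moors \cite{Borwein2009,Borwein2010} showed that $\cE_m(X)$ is $\sigma$-porous when $X$ is a cone, and Dinh and Pham \cite{Dinh2021} proved this for all closed convex sets; see \cite{Dinh2022} for a semi-algebraic counterpart. Call a convex cone $K$ \emph{proper} if it is closed, contains no line and has nonempty interior. For a proper cone, these results rest on the fact that $T\notin\cE_m(K)$ whenever
\begin{equation}\label{classical}
K\cap\ker T=\{0\}\qquad\text{or}\qquad T(K)=\R^m .
\end{equation}

Much less is known in the opposite direction. Let $2\le m<n$. By theorems of Mirkil \cite{Mirkil1957} and Klee \cite{Klee1959}, $\cE_m(K)$ is empty exactly when $K$ is polyhedral. For the cone of positive semidefinite matrices, Jiang and Sturmfels \cite{Jiang2021} used Pataki's normal forms to prove that the Zariski closure of the set of non-closed projections is a hypersurface, and they identified its components.

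We ask how small $\cE_m(K)$ can be when it is not empty. Can there be just one bad kernel, or must there be a hypersurface of them? The first theorem gives the answer for arbitrary cones. Throughout, $\dim$ means Hausdorff dimension, and polyhedral cones are closed by definition.

\begin{theorem}\label{General}
Let $2\le m<n$ and let $K\subset\R^n$ be a non-polyhedral proper cone.
\begin{enumerate}[{\rm (i)}]
\item The set $\cE_m(K)$ is nonempty, and it is the closure of
\[
\{T\in L(\R^n,\R^m): K\cap\ker T\ne\{0\}\text{ and }T(K)\text{ is not polyhedral}\}.
\]
\item For every open set $\cN\subset L(\R^n,\R^m)$ that meets $\cE_m(K)$,
\[
1\ \le\ mn-\dim(\cE_m(K)\cap\cN)\ \le\ 2n-m-2 .
\]
\item Conversely, for every real number $c\in[1,2n-m-2]$ there is a proper cone $K_c\subset\R^n$ with $\dim\cE_m(K_c)=mn-c$.
\end{enumerate}
\end{theorem}

The left inequality in (ii) is a standard dimension count; the right one, which is optimal by (iii), is a quantitative form of the Mirkil--Klee theorem.

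The answer changes for cones that are \emph{definable} in an o-minimal structure on the real field. This class contains all semi-algebraic cones, such as hyperbolicity cones, copositive cones and cones of nonnegative forms, and also the exponential and power cones. Let $K^*$ be the dual cone of $K$. For $x\in K$ and $y\in K^*$, put $F(y):=K\cap y^\perp$ and $F^*(x):=K^*\cap x^\perp$, and define
\begin{align*}
N&:=\{(x,y)\in K\times K^*: \|x\|=\|y\|=1,\ \langle x,y\rangle=0\},\\
N_m&:=\{(x,y)\in N: \dim F(y)<m\le n-\dim F^*(x)\}.
\end{align*}

\begin{theorem}\label{Definable}
Let $2\le m<n$ and let $K\subset\R^n$ be a definable proper cone.
\begin{enumerate}[{\rm (i)}]
\item For every open set $\cN$ that meets $\cE_m(K)$, the set $\{T\in\cN: T(K)\text{ is not closed}\}$ has dimension exactly $mn-1$.
\item A mapping $T$ belongs to $\cE_m(K)$ if and only if there is $(x,y)\in\overline{N_m}$ such that $Tx=0$ and $\dim(\ker T\cap y^\perp)\ge n-m$. For surjective $T$, this condition reads $x\in\ker T\subset y^\perp$.
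\item Every $T\notin\cE_m(K)$ satisfies \eqref{classical} if and only if
\[
\dim\{y\in K^*: \dim F(y)=m\}<n-m .
\]
\end{enumerate}
\end{theorem}

Thus the hypersurface of \cite{Jiang2021} is present for every non-polyhedral definable proper cone, and there are no pieces of lower dimension. No facial exposedness or niceness is assumed. Part (iii) tells when the sufficient conditions of \cite{Borwein2009,Dinh2021} are also necessary. For matrices the theorem takes the following form.

\begin{corollary}\label{PSD}
Let $K$ be the cone of positive semidefinite $d\times d$ matrices, and let $2\le m<n=\binom{d+1}{2}$. A surjective $T$ belongs to $\cE_m(K)$ if and only if there are nonzero matrices $x\in K\cap\ker T$ and $y\in K\cap(\ker T)^\perp$ and an integer $r$ such that
\begin{equation}\label{range}
\rank x\le r,\qquad \rank y\le d-r,\qquad \binom{r+1}{2}<m\le n-\binom{d-r+1}{2}.
\end{equation}
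Condition \eqref{classical} characterizes the complement of $\cE_m(K)$ if and only if $m$ is not a triangular number.
\end{corollary}

For this cone, the range of $r$ in \eqref{range} and the use of complementary pairs $(x,y)$ are due to Jiang and Sturmfels \cite[Theorems 2 and 3]{Jiang2021}.

The proofs have two main steps. The first shows that non-closedness passes from a kernel to many of its subspaces. Together with Mirkil's theorem, this places a Grassmannian of exceptional kernels through each exceptional kernel. The second step translates non-closedness into a statement about a projection of a base of $K$ near one boundary point, in the spirit of \cite{Klee1959}. For a definable cone all these projections have a bounded number of facets, and this forces every nearby projection to have a curved piece of boundary.

Section~\ref{Prelim} collects the facts on dimension and convexity that we need. Section~\ref{Touching} carries out the two steps. The theorems are proved in Section~\ref{Proofs}, which ends by showing that our lower bounds fail for convex sets other than cones.

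\section{Preliminaries}\label{Prelim}

\subsection{Notation}
Cones are convex and contain the origin. We write $\R_+=[0,\infty)$ and $K^*=\{y:\langle x,y\rangle\ge0\text{ for all }x\in K\}$. For a convex set $Q$, we denote by $\ri Q$ its relative interior and put $\cone Q:=\R_+Q$. A \emph{convex body} in $\R^d$ is a compact convex set with nonempty interior, and its \emph{facets} are its faces of dimension $d-1$. A boundary point is \emph{smooth} if it lies on only one supporting hyperplane. The open ball of radius $\rho$ about the origin is $B_\rho$, and $\dim\emptyset=-\infty$.

We always assume $2\le m<n$ and put $k:=n-m$. Let $\G$ be the Grassmannian of $k$-dimensional subspaces of $\R^n$. Identifying a subspace with its orthogonal projection makes $\G$ a compact algebraic manifold of dimension $mk$. If $W$ is a subspace with $\dim W\ge k$ and $0\ne x\in W$, then
\[
[x,W]:=\{V\in\G: x\in V\subset W\}
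\]
is a Grassmannian of dimension $(k-1)(\dim W-k)$. We shall often use the identity
\begin{equation}\label{count}
(n-2)+(k-1)(m-1)=mk-1 .
\end{equation}

\subsection{Dimension and definable sets}
Locally Lipschitz mappings do not increase dimension. In a smooth fibre bundle with $r$-dimensional fibres, the part lying over an arbitrary set $A$ has dimension $\dim A+r$; see \cite[Chapter 7]{Falconer2003}.

Sets described by first-order formulas in definable sets are definable. We use the following facts from \cite[Chapters 3, 4 and 7]{Dries1998}.
\begin{enumerate}[(D1)]
\item A definable set is a finite union of $C^1$ manifolds. In particular, a countable definable set is finite; a definable set of dimension $r$ has positive $r$-dimensional Hausdorff measure; and a definable subset of full dimension in a manifold has interior points.
\item In a definable family of finite sets, the cardinalities are bounded.
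\item If $f\colon A\to B$ is definable, then $B_j:=\{b:\dim f^{-1}(b)=j\}$ is definable and $\dim f^{-1}(B_j)=\dim B_j+j$ for every $j\ge0$.
\item If $A\neq\emptyset$ is definable, then $\dim(\overline A\setminus A)<\dim A$.
\end{enumerate}

\subsection{Convex sets}
For a linear mapping $T$, the image $T(K)$ is closed if and only if $K+\ker T$ is closed. We also need three classical results.
\begin{enumerate}[(C1)]
\item If $D$ is a closed cone, $W$ is a subspace and $D\cap W$ is a subspace, then $D+W$ is closed \cite[Theorem 9.1]{Rockafellar1970}.
\item A closed cone all of whose linear images in $\R^2$ are closed is polyhedral \cite{Mirkil1957}.
\item The non-smooth boundary points of a convex body in $\R^m$ form a set of $(m-1)$-dimensional Hausdorff measure zero \cite[Section 2.2]{Schneider2014}.
\end{enumerate}

The cone in (C2) need not be assumed closed. We include the short argument.

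\begin{lemma}[cf. \cite{Klee1959,Mirkil1957}]\label{Planar}
If a cone $D\subset\R^r$ is not polyhedral, then $\pi(D)$ is not closed for some $\pi\in L(\R^r,\R^2)$.
\end{lemma}

\begin{proof}
Suppose that every $\pi(D)$ is closed. Then $\pi(\overline D)=\pi(D)$ for all $\pi$, so $\overline D$ is polyhedral by (C2). Write an arbitrary nonempty face of $\overline D$ as $G=\overline D\cap y^\perp$, where $y=0$ is allowed. Taking $\pi=(\langle y,\cdot\rangle,\langle u,\cdot\rangle)$, we see that every linear form $\langle u,\cdot\rangle$ takes the same values on $D\cap G$ as on $G$. These two cones therefore have the same closure, and hence the same relative interior. So $\ri G\subset D$ for every face $G$, and $D=\overline D$ is polyhedral.
\end{proof}

\begin{lemma}\label{Limit}
Let $Q_i,Q\subset\R^m$ be convex bodies with $Q_i\to Q$ in the Hausdorff metric and $0\in Q$. Suppose that there are $\rho>0$ and $p\in\mathbb N$ such that each $\partial Q_i\cap B_\rho$ is covered by at most $p$ facets of $Q_i$. Then $\cone Q$ is polyhedral.
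\end{lemma}

\begin{proof}
Let $\langle\nu_{ij},\cdot\rangle\le h_{ij}$, with $\|\nu_{ij}\|=1$, be the inequalities of these facets. After passing to a subsequence, their number does not depend on $i$, and $\nu_{ij}\to\nu_j$, $h_{ij}\to h_j$. The polyhedron $P:=\{w:\langle\nu_j,w\rangle\le h_j\text{ for all }j\}$ contains $Q$.

Fix $a\in B_\rho\cap\inte Q$, and let $q\in B_\rho\cap\inte P$. For large $i$ we have $a\in Q_i$, and both $a$ and $q$ satisfy all the strict inequalities $\langle\nu_{ij},\cdot\rangle<h_{ij}$. The segment from $a$ to $q$ then lies in $B_\rho$ and misses $\partial Q_i$, so $q\in Q_i$. Hence $q\in Q$. It follows that $P\cap B_\rho=Q\cap B_\rho$, and so $\cone Q=\cone P$ is polyhedral.
\end{proof}

The next lemma supplies the examples for Theorem~\ref{General}(iii).

\begin{lemma}\label{Body}
Let $d\ge2$ and let $Z$ be a nonempty compact nowhere dense subset of the unit sphere $S^{d-1}$. There are points $a_1,a_2,\ldots\in S^{d-1}\setminus Z$ such that
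\[
Q:=\{w\in\R^d:\langle w,a_j\rangle\le1\text{ for all }j\}
\]
is a convex body with the following properties.
\begin{enumerate}[{\rm (i)}]
\item If $z\in Z$, then $\cone(Q-z)=\{u:\langle u,z\rangle<0\}\cup\{0\}$.
\item Each $w\in Q\setminus Z$ has a neighborhood on which $\langle\cdot,a_j\rangle<1$ for all but finitely many $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each integer $i\ge0$, choose a finite $2^{-i-2}$-net in the compact set
\[
\{q\in S^{d-1}:2^{-i}\le\dist(q,Z)\le2^{1-i}\},
\]
and let $A$ be the union of these nets. All accumulation points of $A$ lie in $Z$, and
\begin{equation}\label{net}
\dist(q,A)\le\tfrac14\dist(q,Z)\qquad\text{for all }q\in S^{d-1}.
\end{equation}
Indeed, this holds off $Z$ by construction, and on $Z$ by continuity, since $Z$ is nowhere dense. In particular $\overline A=A\cup Z$. Enumerate $A$ as $a_1,a_2,\ldots$. The set $Q$ contains the unit ball, and it is bounded because every unit vector is within distance $1/2$ of $\overline A$.

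(i) Since $z\in\overline A$ and $Q$ contains the unit ball, $\cone(Q-z)$ lies between the open half-space $\{\langle\cdot,z\rangle<0\}$ and its closure. Let $u\perp z$ be a unit vector and let $s,\theta>0$. By \eqref{net}, some $a\in\overline A$ is within distance $\theta/4$ of $z\cos\theta+u\sin\theta$. Then $\langle z,a\rangle=1-\frac12\|a-z\|^2\ge1-\theta^2$, and
\[
\langle z+su,a\rangle\ \ge\ 1-\theta^2+s(\sin\theta-\theta/4).
\]
The right side exceeds $1$ for small $\theta$, so $z+su\notin Q$.

(ii) By (i) and compactness, $\max_{z\in Z}\langle w,z\rangle<1-\eta$ for some $\eta>0$. Hence $\langle w,a_j\rangle<1-\eta$ for all but finitely many $j$, and the neighborhood $w+B_\eta$ works.
\end{proof}

\section{Touching subspaces}\label{Touching}

In this section $K\subset\R^n$ is a proper cone, and we work with kernels in place of mappings. Put
\[
\cB:=\{V\in\G:K+V\text{ is not closed}\},\qquad
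\Sigma:=\bigcup_{(x,y)\in N}[x,y^\perp].
\]
A subspace $V\in\G$ belongs to the compact set $\Sigma$ if and only if $K\cap V\ne\{0\}$ and $K+V\ne\R^n$. These are the subspaces that touch $K$, known as the ill-posed ones in the theory of condition numbers \cite{Amelunxen2015}. By (C1), we have $\overline\cB\subset\Sigma$. The following bounds are standard.

\begin{lemma}\label{Upper}
We have $\dim N\le n-2$ and $\dim\Sigma\le mk-1$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the metric projection onto $K$. If $x\in K$ and $y\in K^*$ are orthogonal, then $\Pi(x-y)=x$. So the set $\{(sx,ty):(x,y)\in N,\ s,t\in[1,2]\}$ lies in the image of $\R^n$ under the Lipschitz mapping $z\mapsto(\Pi z,\Pi z-z)$. This set is bi-Lipschitz equivalent to $N\times[1,2]^2$, whence $\dim N+2\le n$. Next, $\Sigma$ is a projection of the bundle over $N$ with fibres $[x,y^\perp]$, which have dimension $(k-1)(m-1)$. Now use \eqref{count}.
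\end{proof}

\begin{lemma}\label{Descent}
Let $V\subset W$ be subspaces such that $V$ meets $\ri(K\cap W)$. If $K+W$ is not closed, then neither is $K+V$.
\end{lemma}

\begin{proof}
If $x\in V\cap\ri(K\cap W)$, then $(K\cap W)+\R x=\spn(K\cap W)$. Therefore $(K+V)\cap W=(K\cap W)+V$ is a subspace. If $K+V$ were closed, then $(K+V)+W=K+W$ would be closed by (C1).
\end{proof}

For $\cA\subset\G$, let $\mathcal L(\cA)$ be the set of all $T\in L(\R^n,\R^m)$ whose kernel contains a member of $\cA$.

\begin{lemma}\label{Transfer}
The following statements hold.
\begin{enumerate}[{\rm (i)}]
\item $\cE_m(K)=\mathcal L(\overline\cB)$ and $\dim\cE_m(K)=\dim\overline\cB+m^2$.
\item If an open set $\cN$ meets $\cE_m(K)$, then there is an open set $\cU\subset\G$ meeting $\cB$ such that $\dim\{T\in\cN:\ker T\in\cA\}\ge\dim\cA+m^2$ for every $\cA\subset\cU$.
\end{enumerate}
\end{lemma}

\begin{proof}
The pairs $(V,T)$ with $V\subset\ker T$ form a vector bundle of rank $m^2$ over $\G$, and the projection $(V,T)\mapsto T$ is smooth and proper. The pairs with $V=\ker T$ form an open set, dense in each fibre, which projects diffeomorphically onto the set of surjective mappings. Hence $\mathcal L(\overline\cB)$ has dimension $\dim\overline\cB+m^2$ and is the closure of $\{T:\ker T\in\cB\}$. In particular $\mathcal L(\overline\cB)\subset\cE_m(K)$.

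Conversely, suppose that $T(K)$ is not closed. By (C1) there is a nonzero $x\in\ri(K\cap\ker T)$, and $[x,\ker T]\subset\cB$ by Lemma~\ref{Descent}. Thus $T\in\mathcal L(\overline\cB)$. Taking closures proves (i).

In (ii), the set $\cN$ contains some $T$ with $\ker T\in\cB$. A small neighborhood of $T$ in $\cN$ is diffeomorphic to a product $\cU\times\R^{m^2}$, with the kernel as first coordinate. This $\cU$ has the required property.
\end{proof}

We can now recover $\overline\cB$, for all $m$ at once, from the planar images of $K$. Let $\mathcal F$ be the closure of the set of pairs $(x,W)$ in which $W$ is a subspace of codimension two, $K+W$ is not closed, and $x$ is a unit vector in $K\cap W$.

\begin{lemma}\label{Flags}
We have $\overline\cB=\bigcup_{(x,W)\in\mathcal F}[x,W]$. Moreover, $\overline\cB$ contains every $V\in\G$ such that $K\cap V\ne\{0\}$ and $K+V$ is not polyhedral.
\end{lemma}

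\begin{proof}
Let $(x,W)\in\mathcal F$ and $V\in[x,W]$. Choose $(x_i,W_i)\to(x,W)$ with $K+W_i$ not closed and $x_i$ a unit vector in $K\cap W_i$. Moving $x_i$ slightly, we may assume that $x_i\in\ri(K\cap W_i)$. There are orthogonal transformations $g_i\to\mathrm{id}$ with $g_ix=x_i$ and $g_iW=W_i$. By Lemma~\ref{Descent} we have $g_iV\in\cB$, so $V\in\overline\cB$.

Now suppose that $K\cap V$ contains a unit vector $x$ and that $K+V$ is not polyhedral. Apply Lemma~\ref{Planar} to the image of $K$ in $\R^n/V$. We obtain a linear mapping $\R^n\to\R^2$ which vanishes on $V$ and under which the image of $K$ is not closed. It has rank two, because cones in a line are closed. Its kernel $W$ satisfies $(x,W)\in\mathcal F$ and $V\in[x,W]$. This proves the last statement. By (C1) the argument applies to every $V\in\cB$, and the union is compact, so the union contains $\overline\cB$.
\end{proof}

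We turn to the second step. Let $\cR$ be the set of all $V\in\Sigma$ such that
\[
K^*\cap V^\perp\text{ is a single ray }\R_+y\qquad\text{and}\qquad V+\spn F(y)\ne y^\perp .
\]
For such $V$, the closure of $K+V$ is the half-space $\{\langle\cdot,y\rangle\ge0\}$, while $(K+V)\cap y^\perp=F(y)+V\neq y^\perp$. Hence $\cR\subset\cB$. Since $V$ and $F(y)$ have a nonzero vector in common,
\begin{equation}\label{small}
V\in\Sigma,\quad K^*\cap V^\perp=\R_+y,\quad \dim F(y)<m\qquad\Longrightarrow\qquad V\in\cR .
\end{equation}

Near a given $V_0\in\Sigma$ we use the following chart. Take a nonzero $x_0\in K\cap V_0$, and choose linear coordinates $(v,w,t)\in\R^{k-1}\times\R^m\times\R$ in which $x_0=(0,0,1)$, $V_0=\{w=0\}$, and $t>0$ on $K\setminus\{0\}$. For $A\in L(\R^{k-1},\R^m)$ and $b\in\R^m$, put
\[
V(A,b):=\{(v,w,t):w=Av+tb\},\qquad Q_A:=\{w-Av:(v,w,1)\in K\}.
\]
Then $(A,b)\mapsto V(A,b)$ parametrizes a neighborhood of $V_0=V(0,0)$ in $\G$, and $Q_A\subset\R^m$ is a convex body depending continuously on $A$. (If $k=1$, then $A=0$ is the only choice.) The mapping $(v,w,t)\mapsto w-Av-tb$ has kernel $V(A,b)$ and sends $K$ onto $\cone(Q_A-b)$. Consequently,
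\begin{equation}\label{chart1}
V(A,b)\in\Sigma\quad\Longleftrightarrow\quad b\in\partial Q_A .
\end{equation}
In that case, the rays $\R_+y$ in $K^*\cap V(A,b)^\perp$ correspond to the supporting hyperplanes $H$ of $Q_A$ at $b$, and $F(y)$ is sent onto $\cone((Q_A\cap H)-b)$. Therefore
\begin{equation}\label{chart2}
V(A,b)\in\cR\quad\Longleftrightarrow\quad b\text{ is a smooth point of }\partial Q_A\text{ lying in no facet}.
\end{equation}
If $K$ is definable, then so are $N$, $\Sigma$, $\cB$, $\cR$ and the family $(Q_A)$.

\begin{lemma}\label{Purity}
If $K$ is definable and an open set $\cU\subset\G$ meets $\cB$, then $\dim(\cR\cap\cU)=mk-1$.
\end{lemma}

\begin{proof}
Use the chart at some $V_0\in\cB\cap\cU$. Then $0\in Q_0$ and $\cone Q_0$ is not closed. Choose $\rho>0$ such that $V(A,b)\in\cU$ whenever $\|A\|,\|b\|<\rho$, and put
\[
R_A:=\{b\in B_\rho:V(A,b)\in\cR\}.
\]
A convex body has at most countably many facets, and the outer unit normals of the facets of $Q_A$ form a definable family. By (D1) and (D2), there is $p$ such that every $Q_A$ has at most $p$ facets.

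We claim that $\dim R_A=m-1$ for all sufficiently small $A$. Otherwise there are $A_i\to0$ with $\dim R_{A_i}<m-1$. By \eqref{chart2} and (C3), the points of $\partial Q_{A_i}\cap B_\rho$ that lie in no facet form a set of $(m-1)$-dimensional measure zero. This set is open in $\partial Q_{A_i}$, because there are only finitely many facets, and so it is empty. Lemma~\ref{Limit} now shows that $\cone Q_0$ is polyhedral, a contradiction.

By the claim and (D3), $\dim(\cR\cap\cU)\ge m(k-1)+(m-1)=mk-1$. Lemma~\ref{Upper} gives the reverse inequality.
\end{proof}

\begin{lemma}\label{Formula}
If $K$ is definable, then $\overline\cB=\bigcup_{(x,y)\in\overline{N_m}}[x,y^\perp]$.
\end{lemma}

\begin{proof}
Let $(x,y)\in N_m$. As $V$ runs over $[x,y^\perp]$, the quotient $V^\perp/\R y$ runs over all subspaces of dimension $m-1$ in $x^\perp/\R y$, a space of dimension $(m-1)+(k-1)$. The subspace $\spn F^*(x)/\R y$ has dimension at most $k-1$. So $V^\perp\cap\spn F^*(x)=\R y$ for a dense set of $V\in[x,y^\perp]$. Since $K^*\cap V^\perp\subset F^*(x)$, these $V$ belong to $\cR$ by \eqref{small}. Thus $[x,y^\perp]\subset\overline\cB$. The inclusion extends to $(x,y)\in\overline{N_m}$ by means of orthogonal transformations tending to the identity, as in Lemma~\ref{Flags}.

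For the converse, note that the union is compact. So it suffices to show that every definable open set $\cU$ which meets $\cB$ also meets $[x,y^\perp]$ for some $(x,y)\in N_m$. Consider the definable sets
\begin{align*}
N'&:=\{(x,y)\in N: y\notin\ri F^*(x)\},\\
N''&:=\{(x,y)\in N:\dim([x,y^\perp]\cap\cR\cap\cU)<(k-1)(m-1)\}.
\end{align*}
Over each unit vector $x\in\partial K$, the fibre of $N'$ has smaller dimension than the fibre of $N$. Hence $\dim N'\le n-3$ by (D3) and Lemma~\ref{Upper}. Also $\dim N''\le n-2$. By (D3) and \eqref{count}, the members of $\cR\cap\cU$ that lie in $[x,y^\perp]$ for some $(x,y)\in N'\cup N''$ form a set of dimension at most $mk-2$. Since $\cR\subset\Sigma$, Lemma~\ref{Purity} shows that there is a pair $(x,y)\in N\setminus(N'\cup N'')$.

By (D1), $\cR\cap\cU$ contains a nonempty open subset $\mathcal O$ of $[x,y^\perp]$. Every $V\in\mathcal O$ satisfies
\[
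V^\perp\cap F^*(x)=\R_+y\qquad\text{and}\qquad V+\spn F(y)\ne y^\perp .
\]
As $y\in\ri F^*(x)$, the first relation gives $V^\perp\cap\spn F^*(x)=\R y$. Both subspaces lie in $x^\perp$, so $m+\dim F^*(x)-1\le n-1$. If $\dim F(y)\ge m$, then a dimension count in $y^\perp/\R x$ gives $V+\spn F(y)=y^\perp$ for a dense set of $V\in[x,y^\perp]$, contrary to the second relation. Hence $(x,y)\in N_m$.
\end{proof}

\section{Proofs of the main results}\label{Proofs}

\begin{proof}[Proof of Theorem~\ref{General}]
(i) By (C2), some planar image of $K$ is not closed. Since $m\ge2$, the set $\cE_m(K)$ is nonempty. By (C1), every $T$ with $T(K)$ not closed belongs to the set displayed in (i). Conversely, let $T$ belong to that set. Take a nonzero $x\in K\cap\ker T$ and any $V\in[x,\ker T]$. The cone $K+V$ is not polyhedral, because its image $T(K+V)=T(K)$ is not. Lemmas~\ref{Flags} and~\ref{Transfer} give $V\in\overline\cB$ and $T\in\cE_m(K)$.

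(ii) The left inequality follows from Lemmas~\ref{Upper} and~\ref{Transfer}(i). By Lemma~\ref{Flags}, every point of $\overline\cB$ lies on a manifold $[x,W]\subset\overline\cB$ of dimension $(k-1)(m-2)$. Lemma~\ref{Transfer} then gives
\[
\dim(\cE_m(K)\cap\cN)\ \ge\ (k-1)(m-2)+m^2\ =\ mn-(2n-m-2).
\]

(iii) We shall take $K_c=\cone(C\times\{1\})$ for a convex body $C\subset\R^{n-1}$, and we write $\cB$ for its set of bad subspaces. By (C1), each $V\in\cB$ contains a vector $x=(q,1)$ with $q\in C$. For any $V$ containing this vector,
\begin{equation}\label{local}
K_c+V=(\cone(C-q)\times\{0\})+V .
\end{equation}
If $C$ coincides with a polyhedron near $q$, this cone is polyhedral and $V\notin\cB$. There are two cases.

\subsubsection*{Case 1: $1\le c\le n-1$}
Choose a nonempty compact nowhere dense set $Z\subset S^{n-2}$ of dimension $n-1-c$, for instance a Cantor set, and let $C$ be the body $Q$ of Lemma~\ref{Body}. By part (ii) of that lemma, $C$ coincides with a polyhedron near each point of $C\setminus Z$. For a unit vector $z$, put $x_z=(z,1)$, $y_z=(-z,1)$ and $W_z=y_z^\perp$. If $z\in Z$ and $x_z\in V\in\G$, then \eqref{local} and Lemma~\ref{Body}(i) give
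\[
K_c+V=\big(\{\langle\cdot,y_z\rangle>0\}\cup\{0\}\big)+V .
\]
This is $\R^n$ if $V\not\subset W_z$. If $V\subset W_z$, it is the union of an open half-space and $V$, which is not closed because $m\ge2$. Hence
\begin{equation}\label{bundle}
\cB=\bigcup_{z\in Z}[x_z,W_z].
\end{equation}
If $z$ is a unit vector and $V\in[x_z,W_z]$, then the orthogonal projection of $(0,\dots,0,1)=\frac12(x_z+y_z)$ onto $V$ is $\frac12x_z$. So $z$ is recovered from $V$ by a smooth function on $\G$. Therefore $\cB$ is compact and bi-Lipschitz equivalent to the bundle over $Z$ with fibres $[x_z,W_z]$. It follows that
\[
\dim\overline\cB=(n-1-c)+(k-1)(m-1)=mk-c,
\]
and Lemma~\ref{Transfer}(i) completes this case.

\subsubsection*{Case 2: $n-1<c\le 2n-m-2$}
Here $k\ge2$, so $n\ge4$, and $0\le 2n-m-2-c<n-3$. Choose a nonempty compact nowhere dense set $Z\subset S^{n-3}$ of dimension $2n-m-2-c$, and take $Q\subset\R^{n-2}$ and the points $a_j$ from Lemma~\ref{Body}. Define
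\[
\varphi(w):=\sup_{j\ge1}\frac{\langle w,a_j\rangle-1}{j},\qquad
C:=\{(w,h)\in\R^{n-2}\times\R:\varphi(w)\le h\le1\}.
\]
The terms in the supremum tend to zero locally uniformly. Thus $\varphi$ is a finite nonnegative convex function. Its zero set $Q$ is nonempty and bounded, so $C$ is a convex body.

Near a point of $C$ with $h>0$, all but finitely many of the inequalities $h\ge(\langle w,a_j\rangle-1)/j$ hold automatically. Near $(w,0)$ with $w\in Q\setminus Z$, all but finitely many of them follow from $h\ge0$, by Lemma~\ref{Body}(ii). So $C$ coincides with a polyhedron near each of its points outside $Z\times\{0\}$.

Let $z\in Z$. Then $\langle z,a_j\rangle<1$ for all $j$. For any $J$ and all sufficiently small $u$, the first $J$ terms in the definition of $\varphi(z+u)$ are negative and the others are at most $\|u\|/J$. Hence $\varphi(z+u)=o(\|u\|)$, and
\[
\cone(C-(z,0))=\{(u,h):h>0\}\cup(\cone(Q-z)\times\{0\}).
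\]
Put $x_z=(z,0,1)$, $y_z=(-z,0,1)$, $e=(0,1,0)$ and $W_z=e^\perp\cap y_z^\perp$. If $x_z\in V\in\G$, then \eqref{local} gives
\[
K_c+V=\big(\{\langle\cdot,e\rangle>0\}\cup\{\langle\cdot,e\rangle=0,\ \langle\cdot,y_z\rangle>0\}\cup\{0\}\big)+V .
\]
This is $\R^n$ if $V\not\subset e^\perp$, and it is a closed half-space if $V\subset e^\perp$ and $V\not\subset y_z^\perp$. If $V\subset W_z$, it misses the point $-y_z$ of its closure. So \eqref{bundle} holds again, now with $W_z$ of codimension two. As in Case 1,
\[
\dim\overline\cB=(2n-m-2-c)+(k-1)(m-2)=mk-c,
\]
and Lemma~\ref{Transfer}(i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Definable}]
(i) Since $\cR\subset\cB$, Lemmas~\ref{Transfer}(ii) and~\ref{Purity} show that the dimension is at least $mk-1+m^2=mn-1$. It is at most $mn-1$ by Lemmas~\ref{Upper} and~\ref{Transfer}(i).

(ii) By Lemmas~\ref{Transfer}(i) and~\ref{Formula}, $T\in\cE_m(K)$ if and only if there are $(x,y)\in\overline{N_m}$ and $V\in\G$ with $x\in V\subset\ker T\cap y^\perp$. This is the stated condition.

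(iii) We first check that $T$ violates \eqref{classical} if and only if $T\in\mathcal L(\Sigma)$. For surjective $T$ this is the description of $\Sigma$ given in Section~\ref{Touching}. Let $T$ be non-surjective. If $T\in\mathcal L(\Sigma)$, then clearly \eqref{classical} fails. Conversely, let $K\cap\ker T\ne\{0\}$. Since $\dim\ker T\ge k+1\ge2$, the unit sphere of $\ker T$ is connected. It meets both $K$ and its complement, so it contains some $x\in\partial K$. Choose $y$ with $(x,y)\in N$. Then $[x,\ker T\cap y^\perp]$ is a nonempty subset of $\Sigma$, and $T\in\mathcal L(\Sigma)$.

Put $Y_j:=\{y\in K^*:\|y\|=1,\ \dim F(y)=j\}$. In view of Lemma~\ref{Transfer}(i), it remains to prove that
\[
\overline\cB=\Sigma\quad\Longleftrightarrow\quad\dim Y_m<k-1 .
\]
For $j\ge1$, the fibres of $N$ over $Y_j$ have dimension $j-1$, so $\dim Y_j\le n-1-j$ by Lemma~\ref{Upper}. In particular, $\dim Y_m\le k-1$, and $\dim Y_j\le k-2$ for $j>m$.

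\subsubsection*{Case 1: $\dim Y_m<k-1$}
The subspaces $V\in\G$ orthogonal to some $y\in\bigcup_{j\ge m}Y_j$ form a set of dimension at most $(k-2)+k(m-1)=mk-2$. Use the chart at an arbitrary $V_0\in\Sigma$. By (C3), (D1) and (D3), the subspaces $V\in\Sigma$ in this chart for which $K^*\cap V^\perp$ is not a single ray also form a set of dimension at most $mk-2$. All other members of $\Sigma$ in the chart belong to $\cR$, by \eqref{small}.

On the other hand, $0\in\partial Q_0$. So for every $\rho>0$ and all small $A$, the set $\partial Q_A\cap B_\rho$ is nonempty and hence has dimension $m-1$. By \eqref{chart1}, every neighborhood of $V_0$ meets $\Sigma$ in a set of dimension $mk-1$, and therefore it meets $\cR$. Thus $\overline\cB=\Sigma$.

\subsubsection*{Case 2: $\dim Y_m=k-1$}
Consider the triples $(y,x,V)$ such that
\[
y\in Y_m,\quad x\in\ri F(y),\quad\|x\|=1,\quad V\in[x,y^\perp],\quad V\cap\spn F(y)=\R x .
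\]
The last condition holds on a dense open subset of $[x,y^\perp]$. So these triples form a definable set of dimension $(k-1)+(m-1)+(k-1)(m-1)=mk-1$. For each of them, $F(y)+V=\spn F(y)+V=y^\perp$, and hence $K+V$ is the closed half-space $\{\langle\cdot,y\rangle\ge0\}$. In particular $V\in\Sigma\setminus\cB$, and $V$ determines first $y$ and then $x$. Therefore $\dim(\Sigma\setminus\cB)\ge mk-1$. Since $\dim(\overline\cB\setminus\cB)<mk-1$ by (D4) and Lemma~\ref{Upper}, we conclude that $\overline\cB\ne\Sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{PSD}]
The cone is self-dual for the trace inner product, and a matrix of corank $r$ exposes a face of dimension $\binom{r+1}{2}$. If $(x,y)\in N$, then $x$ and $y$ have orthogonal ranges. Hence every pair in $N_m$ satisfies \eqref{range} with $r=\rank x$. Conversely, by simultaneous diagonalization, a pair in $N$ satisfying \eqref{range} is a limit of pairs in $N$ with ranks exactly $r$ and $d-r$, and these belong to $N_m$. The conditions \eqref{range} are closed, so they describe $\overline{N_m}$, and Theorem~\ref{Definable}(ii) gives the first statement.

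The set $\{y\in K:\dim F(y)=m\}$ is empty unless $m=\binom{r+1}{2}$ for some $r$. In that case it consists of the matrices of corank $r$ in $K$ and has dimension $n-m$. Now apply Theorem~\ref{Definable}(iii).
\end{proof}

\begin{remark}
The system $Tx=b$, $x\in K$, is called \emph{weakly infeasible} if $b\in\overline{T(K)}\setminus T(K)$. For every non-polyhedral definable proper cone, the weakly infeasible pairs $(T,b)$ have codimension exactly two in $L(\R^n,\R^m)\times\R^m$. Indeed, the mappings $T$ that occur form a set of dimension $mn-1$. For each of them, the vectors $b$ lie on the relative boundary of $T(K)$, so they form a set of dimension at most $m-1$. Equality holds when $\ker T\in\cR$, and these $T$ already form a set of dimension $mn-1$.
\end{remark}

\begin{remark}
The upper bound of Borwein and Moors extends from cones to convex sets \cite{Dinh2021}, but our lower bounds do not. For a nonempty closed convex set $D\subset\R^p$, let
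\[
X:=\{(z,t)\in D\times\R:t\ge\|z\|^2\}.
\]
The recession cone of $X$ is the ray through $e=(0,1)$. Hence $T(X)$ is closed if $Te\ne0$ \cite[Theorem 9.1]{Rockafellar1970}, while $T(X)=T(D\times\{0\})$ if $Te=0$. So $\cE_m(X)$ is a linear copy of $\cE_m(D)$. Start from $D=\{(s,t):s>0,\ t\ge s^2+1/s\}$, for which $\cE_m(D)=\{T:T(0,1)=0\}$, and iterate. We obtain a semi-algebraic closed convex set in $\R^n$, with nonempty interior and containing no line, whose exceptional set is a linear space of dimension $m$. No nonempty exceptional set has smaller dimension, because it contains the orbit of a nonzero mapping under $\mathrm{GL}_m(\R)$.
\end{remark}

\end{document}
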